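# Provably Tight Approximation of the Maximum Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel methods are stated in terms of either the effective dimension or the pseudo dimension of the data, which agree up to a logarithmic factor. Both grow as data accumulate, but only the pseudo dimension is submodular. We ask what this difference costs when one has to find the data of largest effective dimension, and we determine the cost exactly. Under a budget on the number of points, the best ratio achievable in polynomial time is $3/4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under a matroid constraint, such as choosing one action per state, it is $1/2$, unless $\mathrm P=\mathrm{NP}$. The algorithms work for every kernel and every regularization scale $\lambda$, whereas earlier general guarantees vanish as $\lambda\to0$. We also show that the worst-case distance between the effective dimension of $n$ points and the closest submodular function is a factor of $(1+o(1))\ln(n/\lambda)/\ln\ln(n/\lambda)$.

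## 1 Introduction

The effective dimension has been a standard measure of capacity for kernel regression at least since Zhang (2005). For a data set $S$ with kernel matrix $\mathfrak K_S$, it and its companion, the pseudo dimension, are

$$
d_{\rm eff}(\lambda,S)=\operatorname{tr}\big((\mathfrak K_S+\lambda I)^{-1}\mathfrak K_S\big),\qquad d_{\rm pse}(\lambda,S)=\ln\det(I+\mathfrak K_S/\lambda).
$$

Liu and Su (2022) use both to analyze kernelized Q-learning (KQL). They treat $d_{\rm eff}$ as a set function, write it as a sum of one term per data point, and prove that it is non-decreasing. The exploration parameter in their theorem is set from a number $d_\lambda$ that must exceed the effective dimension of the data yet to be collected. It is therefore natural to ask how well the largest effective dimension can be computed.

For the pseudo dimension there is a classical method. It is submodular, so a $1-1/e$ fraction of its maximum is attainable under a budget (Nemhauser et al., 1978; Srinivas et al., 2010) and under any matroid constraint (Calinescu et al., 2011). The effective dimension is not submodular, and passing between the two quantities loses a logarithmic factor.

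We show that the effective dimension has approximation thresholds of its own, one on each side of $1-1/e$. The threshold is $3/4$ under a budget (Theorem 6.1) and $1/2$ under a matroid constraint (Theorem 6.2). The two usual ways of appealing to submodularity cannot give these results. No submodular function approximates $d_{\rm eff}$ within a constant factor (Theorem 6.3), and the greedy algorithm can lose a factor polynomial in $1/\lambda$ (Proposition 6.4).

The results also apply to experimental design. Suppose $\theta\sim N(0,I)$ is observed through linear measurements $S$ with noise variance $\lambda$. Then $d_{\rm eff}(\lambda,S)$ is the reduction in the total variance of $\theta$. This is the Bayesian A-optimality objective with an isotropic prior, a standard example in non-submodular maximization.

## 2 Related Work

### 2.1 Effective Dimension

For a kernel bounded by $1$ and $|S|\le n$, one has

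$$
d_{\rm eff}\le d_{\rm pse}\le \ln\frac{e(n+\lambda)}{\lambda}\cdot d_{\rm eff} \tag{1}
$$

(Jézéquel et al., 2019; Liu and Su, 2022, Lemma 3.11). Approximately maximizing $d_{\rm pse}$ over sets of size $k$ thus gives the ratio $(1-1/e)/\ln(e(k+\lambda)/\lambda)$ for $d_{\rm eff}$. Janz et al. (2026) bound the growth rates of both maxima through approximation properties of the kernel. Our question concerns a given instance. Friedland and Gaubert (2013) and Bilmes et al. (2026) study which spectral set functions are submodular.

### 2.2 Experimental Design

Bian et al. (2017), Chamon and Ribeiro (2017) and Harshaw et al. (2019) analyze greedy methods for variance reduction through relaxations of submodularity, and Thiery and Ward (2022) treat matroids. These guarantees tend to zero with $\lambda$. For example, the bound of Harshaw et al. on the submodularity ratio is $\lambda/(1+\lambda)$ in our normalization.

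Other work approximates the variance that remains (Nikolov et al., 2019; Madan et al., 2019; Mussmann, 2026). Such ratios do not transfer to the variance removed, which may be a tiny part of the total.

The closest work is Dereziński et al. (2020), whose regularized determinantal point process gives near-optimal designs when the budget is large compared with an effective dimension. The sampling step of Algorithm 1 and the identity behind it are theirs. We add the convex program that charges the determinantal sample to the budget, an analysis for all regimes, and the matching hardness result.

Algorithm 2 is the exchange method of Fedorov (1972); its guarantee for $d_{\rm eff}$ appears to be new. Our hardness proof for $3/4$ follows the plan of Feige (1998), with random orthogonal bases in place of partition systems, and uses Lindeberg replacement as in Chatterjee (2006). The tree in the proof of Theorem 6.3 is similar in spirit to that of Fotakis (2008).

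## 3 Preliminaries

Let $X$ be a finite set and $\mathcal K$ a kernel on $X$ with $\mathcal K(x,x)\le1$. Write $\mathcal K_x$ for the reproducing function at $x$, and $\Sigma_S=\sum_{x\in S}\mathcal K_x\otimes\mathcal K_x$. Distinct points may have the same reproducing function, so repeated data are covered. We write $S+x$ and $S-x$ for insertion and deletion. Let $f(t)=t/(1+t)$. The operator, Frobenius and Schatten-3 norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_3$.

### 3.1 Effective Dimension and Pseudo Dimension

We omit $\lambda$ when it is clear. If $\nu_j$ are the eigenvalues of $\mathfrak K_S/\lambda$, then $d_{\rm eff}(S)=\sum_jf(\nu_j)$ and $d_{\rm pse}(S)=\sum_j\ln(1+\nu_j)$. For $x\in S$, let

$$
\tau_x(S)=\langle\mathcal K_x,(\Sigma_S+\lambda I)^{-1}\mathcal K_x\rangle .
$$

The first lemma collects known facts. Part (I) and the monotonicity of $d_{\rm eff}$ are Lemmas 3.4 and 3.5 of Liu and Su (2022).

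**Lemma 3.1.**

- (I) $d_{\rm eff}(S)=\sum_{x\in S}\tau_x(S)$.
- (II) If $S\subseteq S'$, then $d_{\rm eff}(S)\le d_{\rm eff}(S')$, and $\tau_x(S')\le\tau_x(S)$ for all $x\in S$.
- (III) $d_{\rm pse}(S)-d_{\rm pse}(S-x)=-\ln(1-\tau_x(S))$ for $x\in S$. In particular, $d_{\rm pse}$ is submodular.
- (IV) If $x\notin S$, $z=\mathcal K_x/\sqrt\lambda$ and $W=(I+\Sigma_S/\lambda)^{-1}$, then $d_{\rm eff}(S+x)-d_{\rm eff}(S)=\|Wz\|^2/(1+\langle z,Wz\rangle)$.

### 3.2 Effective Dimension of Random Matrices

For a $k\times k$ matrix $Y$ with singular values $s_j$, let $\Phi(Y)=\sum_jf(s_j^2)$. This is the effective dimension of its columns at scale $1$.

**Lemma 3.2.** For all $k\times k$ matrices $Y$ and $Z$:

- (I) $|\Phi(Y+Z)-\Phi(Y)|\le\min\{\operatorname{rank}Z,\ \sqrt k\,\|Z\|_F\}$.
- (II) $|\Phi(Y+Z)-P_Y(Z)|\le\|Z\|_3^3$, where $P_Y$ is a polynomial of degree at most two in the entries of $Z$ whose coefficients depend only on $Y$.

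An orthogonal basis of vectors of squared length $2$ has $\Phi=2k/3$. Independent Gaussian entries of the same total variance give about $k/2$ (Marchenko and Pastur, 1967). The next lemma shows that no choice of well-spread row covariances does better.

**Lemma 3.3.** Let $Y$ be $k\times k$ with independent rows $y_i\sim N(0,C_i)$. If $\sum_i\operatorname{tr}C_i\le2k$ and $\|C_i\|\le\sigma^2$ for all $i$, then

$$
\mathbb E\,\Phi(Y)\le k/2+14\sigma^2k^{3/2}.
$$

**Fact 3.4** (Meckes, 2019, Theorem 5.17). There is an absolute constant $c_0>0$ with the following property. Let $F$ be a function of any number of independent Haar matrices in $SO(N)$, $N\ge3$, that is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\Pr[F\ge\mathbb EF+t]\le\exp(-c_0Nt^2/\Lambda^2)$ for all $t>0$.

### 3.3 Label Cover

An instance consists of a simple biregular bipartite graph $(U,R,E)$ and a map $\pi_e:[q]\to[q]$ for each edge. A labeling of the vertices satisfies $e=(v,w)\in U\times R$ if $\pi_e$ sends the label of $v$ to the label of $w$. The value of the instance is the largest fraction of edges that one labeling satisfies.

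**Fact 3.5** (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$.

## 4 Setup

The input is the kernel matrix on $X$, the scale $\lambda$, and one of two constraints.

- Under a *budget* $k$, all sets of size at most $k$ are feasible.
- Under a *matroid constraint*, the feasible sets are the independent sets of a matroid of rank $k$, given by an independence oracle. One example is $X=\mathcal S\times\mathcal A$ with at most one action chosen per state.

We discard points that lie in no feasible set. Let $\mathrm{OPT}$ be the largest effective dimension of a feasible set, and assume $\mathrm{OPT}>0$. An algorithm has *ratio* $\alpha$ if it returns a feasible $S$ with $\mathbb E\,d_{\rm eff}(S)\ge\alpha\,\mathrm{OPT}$.

To measure the distance from submodularity, let $\kappa(n,\lambda)$ be the infimum of all $C$ with the following property. For every $X$ and $\mathcal K$, there is a submodular $g:2^X\to\mathbb R$ such that

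$$
d_{\rm eff}(\lambda,S)\le g(S)\le C\,d_{\rm eff}(\lambda,S)\qquad\text{whenever }|S|\le n. \tag{2}
$$

By (1), $\kappa(n,\lambda)\le\ln(e(n+\lambda)/\lambda)$.

## 5 Algorithms

For $p\in[0,1]^X$, let $\Sigma_p=\sum_xp_x\mathcal K_x\otimes\mathcal K_x$ and $D(p)=\operatorname{tr}f(\Sigma_p/\lambda)$. The function $D$ is concave because $f$ is.

**Algorithm 1 (budget).**

1. Find $p\in[0,1]^X$ maximizing the concave function $\min\{D(p),\,k-\sum_xp_x\}$, and let $y$ be the maximum. Scale $p$ down, if needed, so that $D(p)=y$.
2. Draw $J\subseteq X$ with probability proportional to $\det(\mathfrak K_J/\lambda)\prod_{x\in J}p_x$.
3. Draw $B\subseteq X$ by including each $x$ independently with probability $p_x$. Let $S_0=J\cup B$.
4. Return the $k$ points of $S_0$ with the largest $\tau_x(S_0)$, or all of $S_0$ if $|S_0|\le k$.

Step 1 is a convex program, and step 2 samples a determinantal point process. Both take polynomial time up to an arbitrarily small numerical error, which we absorb into the $\epsilon$ of Theorem 6.1.

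**Algorithm 2 (matroid, accuracy $\epsilon$).**

1. Let $\eta=(\epsilon/k)\max_xd_{\rm eff}(\{x\})$, and let $S$ be any base.
2. While some base $S-x+x'$ has $d_{\rm pse}(S-x+x')>d_{\rm pse}(S)+\eta$, replace $S$ by that base.
3. Return $S$.

## 6 Main Results

We begin with the budget constraint.

**Theorem 6.1.** Fix $\epsilon>0$.

- (I) The output of Algorithm 1 satisfies
$$
\mathbb E\,d_{\rm eff}(S)\ge\Big(1-\frac2{\sqrt k}\Big)y,\qquad y\ge\max\Big\{\frac34,\ \frac{k}{k+\mathrm{OPT}}\Big\}\mathrm{OPT}.
$$
Together with exhaustive search for $k\le4/\epsilon^2$, this gives ratio $3/4-\epsilon$ in randomized polynomial time.
- (II) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $3/4+\epsilon$. This holds already for the linear kernel with $\lambda=1/2$.

The constant is the quotient of the two values $k/2$ and $2k/3$ from Section 3.2. Part (II) says that it is hard to tell a point set containing an orthonormal basis from one in which no $k$ points do noticeably better than random vectors.

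**Theorem 6.2.** Fix $\epsilon>0$.

- (I) Algorithm 2 makes at most $k^2(1+\ln(1+1/\lambda))/\epsilon$ exchanges and returns $S$ with $d_{\rm eff}(S)\ge\frac{1-\epsilon}2\mathrm{OPT}$. Every base whose pseudo dimension cannot be increased by one exchange has $d_{\rm eff}\ge\mathrm{OPT}/2$.
- (II) It is NP-hard to achieve ratio $1/2+\epsilon$, even for the linear kernel with one action chosen per state.

Although the values of the two dimensions may differ by a logarithmic factor, a maximizer of $d_{\rm pse}$ is always within a factor of two of maximizing $d_{\rm eff}$. No efficient method does better in the worst case.

The next theorem shows that nearly all of the logarithm in (1) is forced by submodularity.

**Theorem 6.3.** Let $L=\ln(n/\lambda)$. As $L\to\infty$, uniformly over $n\ge2L$,

$$
\kappa(n,\lambda)=(1+o(1))\frac{L}{\ln L}.
$$

The upper bound is attained by $g(S)=d_{\rm pse}(\lambda/L,S)/\ln(1+L)$.

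Thus an asymptotically best submodular substitute for the effective dimension is the pseudo dimension at a slightly finer scale. Finally, consider the greedy algorithm, which repeatedly adds the point that increases $d_{\rm eff}$ the most.

**Proposition 6.4.** For every integer $h\ge6$ and $\lambda=6^{-h}$, there is a budget instance on which the greedy algorithm obtains at most $8\lambda^{1/5}\,\mathrm{OPT}$.

**Remark 6.5.** For KQL on a finite state-action space, run step 1 of Algorithm 1 with $k=T>4$ on $T$ copies of each pair. Then $d_\lambda=\max\{1,4y/3\}$ meets the requirement on $d_\lambda$ in Theorem 6.1 of Liu and Su (2022) along every trajectory. The number $4y/3$ exceeds the largest effective dimension of $T$ pairs by a factor of at most $\frac43(1-2/\sqrt T)^{-1}$.

## 7 Where Next

Two questions remain. First, the reduction in Theorem 6.1(II) is randomized, and a derandomization would weaken the hypothesis to $\mathrm P\ne\mathrm{NP}$ for deterministic algorithms. Second, the ground set in Theorem 6.3 has size polynomial in $n$ and $n/\lambda$. We do not know whether $d_{\rm eff}$ is always within a factor $\operatorname{polylog}|X|$ of a submodular function, however small $\lambda$ is.

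## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- A. Bian, J. Buhmann, A. Krause and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.
- J. Bilmes, G. Bhatt and A. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.
- R. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- L. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. *NeurIPS*, 2017.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
- M. Dereziński, F. Liang and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
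- V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.
- S. Friedland and S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.*, 2013.
- A. Gabizon and R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.
- D. Gale. Optimal assignments in an ordered set: an application of matroid theory. *J. Combin. Theory*, 1968.
- C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.
- D. Janz, A. Akhavan and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- R. Jézéquel, P. Gaillard and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*, 2019.
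- S. Liu and H. Su. Provably efficient kernelized Q-learning. arXiv:2204.10349, 2022.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
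- T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*, 2022.
- T. Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Comput.*, 2005.

## Appendix A. Proof of Lemma 3.3

Let $W=(I+Y^\top Y)^{-1}$ and $\bar W=\mathbb EW$. Let $W_i$ be the same inverse with row $i$ removed. Then $W_i-W$ is positive semidefinite, with rank and norm at most one. For $B\in\{I,\bar W\}$, define

$$
\xi_i^B=y_i^\top BW_iy_i,\qquad \bar\xi_i^B=\operatorname{tr}(C_iB\bar W).
$$

We compare these in three steps.

- Given $W_i$, the variable $\xi_i^B$ has mean $\operatorname{tr}(C_iBW_i)$ and variance at most $2\|C_i^{1/2}BW_iC_i^{1/2}\|_F^2\le2k\sigma^4$.
- For every $j$, including $j=i$, we have $|\operatorname{tr}(C_iB(W_j-W))|\le\sigma^2$.
- By the previous bound and the Efron–Stein inequality, $\operatorname{Var}\operatorname{tr}(C_iBW)\le k\sigma^4$.

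Hence $\mathbb E|\xi_i^B-\bar\xi_i^B|\le4\sigma^2\sqrt k$. By the Sherman–Morrison formula,

$$
\operatorname{tr}(B(I-W))=\sum_iy_i^\top BWy_i=\sum_i\frac{\xi_i^B}{1+\xi_i^I}.
$$

Put $a_i=1/(1+\bar\xi_i^I)$. Since $\xi_i^I\ge0$ and $0\le\bar\xi_i^B\le\bar\xi_i^I$, the $i$th term differs from $a_i\bar\xi_i^B$ by at most $|\xi_i^B-\bar\xi_i^B|+|\xi_i^I-\bar\xi_i^I|$. Let $\zeta=8\sigma^2k^{3/2}$. Taking expectations with $B=I$ and then $B=\bar W$ gives

$$
\mathbb E\,\Phi(Y)\le\sum_ia_i\operatorname{tr}(C_i\bar W)+\zeta,\qquad
\sum_ia_i\operatorname{tr}(C_i\bar W^2)\le\operatorname{tr}(\bar W(I-\bar W))+\zeta\le\frac k4+\zeta .
$$

We also have $a_i^2\operatorname{tr}(C_i\bar W)=a_i(1-a_i)\le1/4$.

The AM–GM inequality gives $12ab\le1+8a^2b+8ab^2$ for $a,b\ge0$. Therefore

$$
12a_i\bar W\preceq I+8a_i^2\bar W+8a_i\bar W^2 .
$$

Taking the trace against $C_i$ and summing over $i$,

$$
12\sum_ia_i\operatorname{tr}(C_i\bar W)\le2k+2k+(2k+8\zeta).
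$$

Thus $\mathbb E\,\Phi(Y)\le k/2+5\zeta/3$, which proves the lemma. ∎

## Appendix B. Proof of Other Lemmas

**Proof of Lemma 3.1.** Work in the span of $\{\mathcal K_x:x\in X\}$, and let $d$ be its dimension. Then

$$
d_{\rm eff}(S)=\operatorname{tr}((\Sigma_S+\lambda I)^{-1}\Sigma_S)=d-\lambda\operatorname{tr}(\Sigma_S+\lambda I)^{-1}.
$$

Expanding $\Sigma_S$ gives (I). Inversion reverses the semidefinite order, which gives (II). The matrix determinant lemma gives the identity in (III), and (II) then shows that the increments of $d_{\rm pse}$ are non-increasing. The Sherman–Morrison formula gives (IV). ∎

**Proof of Lemma 3.2.** The map $s\mapsto f(s^2)$ is increasing and $1$-Lipschitz on $[0,\infty)$, with values in $[0,1]$. If $Z$ has rank $r$, then $s_{j+r}(Y+Z)\le s_j(Y)$, and the same holds with the two matrices exchanged. This gives the rank bound. The other bound in (I) follows from Cauchy–Schwarz and Mirsky's inequality $\sum_j(s_j(Y+Z)-s_j(Y))^2\le\|Z\|_F^2$.

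For (II), write $\widetilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ and $\Gamma_Y=(I+\mathrm i\widetilde Y)^{-1}$. Then $\|\Gamma_Y\|\le1$ and $\Phi(Y)=k-\frac12\operatorname{tr}\Gamma_Y$. The resolvent identity gives

$$
\Gamma_{Y+Z}=\sum_{j=0}^2(-\mathrm i\Gamma_Y\widetilde Z)^j\Gamma_Y+(-\mathrm i\Gamma_Y\widetilde Z)^3\Gamma_{Y+Z}.
$$

By Hölder's inequality, the trace of the last term has modulus at most $\|\widetilde Z\|_3^3=2\|Z\|_3^3$. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 6.1(I)

We first bound $y$. Let $S^*$ be optimal, and let $\nu_1,\dots,\nu_k$ be the eigenvalues of $\mathfrak K_{S^*}/\lambda$, padded with zeros. The numbers $\varphi_j=f(\nu_j)$ have mean $o=\mathrm{OPT}/k$. For $w\in[0,1)$, take $p=(1-w)\mathbf 1_{S^*}$. Then $k-\sum_xp_x\ge wk$, and by Jensen's inequality,

$$
D(p)=\sum_j\frac{(1-w)\varphi_j}{1-w\varphi_j}\ge k\,\frac{(1-w)o}{1-wo}.
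$$

The right side is at least $wk$ exactly when $o(1-w+w^2)\ge w$, and in that case $y\ge wk$. The condition holds for $w=3o/4$ because $1-w+w^2\ge3/4$. It holds for $w=o/(1+o)$ because then $o(1-w)=w$. This proves the bound on $y$.

Now let $p$ be the vector used by the algorithm. We have

$$
\sum_Jz^{|J|}\det(\mathfrak K_J/\lambda)\prod_{x\in J}p_x=\det(I+z\Sigma_p/\lambda). \tag{3}
$$

So $|J|$ is distributed as a sum of independent Bernoulli variables with total mean $D(p)=y$. For $J\subseteq S_0$, the probability of the pair $(J,S_0)$ is proportional to

$$
\det(\mathfrak K_J/\lambda)\prod_{x\in S_0}p_x\prod_{x\notin S_0}(1-p_x).
$$

Given $S_0$, the law of $J$ is therefore the one in step 2 with weights $\mathbf 1_{S_0}$. By (3), $\mathbb E[\,|J|\mid S_0]=d_{\rm eff}(S_0)$, and hence $\mathbb E\,d_{\rm eff}(S_0)=y$.

By Lemma 3.1(I) and (II), step 4 keeps at least a fraction $\min\{1,k/|S_0|\}$ of $d_{\rm eff}(S_0)$. Let $M=|J|+|B|$, which has mean and variance at most $k$. The expected loss in step 4 is at most

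$$
\frac1k\mathbb E\big[d_{\rm eff}(S_0)(|S_0|-k)_+\big]\le\frac1k\mathbb E\big[|J|(M-k)_+\big]\overset{(a)}{\le}\frac yk\,\mathbb E(M+1-k)_+\le\frac{y(1+\sqrt k)}k\le\frac{2y}{\sqrt k}.
$$

In (a) we expanded $|J|$ into its Bernoulli summands and conditioned on each being $1$, which raises $M$ by at most one. ∎

### C.2 Proof of Theorem 6.1(II)

Let $\epsilon>0$ be small, and take a Label Cover instance from Fact 3.5 with $\delta=\epsilon^8$. Let $\Delta$ and $m$ be the degrees in $U$ and $R$. Choose an integer $n_0$, polynomial in the size of the instance, such that $N=mn_0\ge C_0q^2|R|/\epsilon^2$ for a large absolute constant $C_0$. Put $k=|R|N=|U|\Delta n_0$. The constants in $O(\cdot)$ below are absolute.

**Construction.** Split $\mathbb R^k$ into blocks of dimension $N$, one for each $w\in R$. For each $w\in R$ and $c\in[q]$, draw an independent Haar matrix $O_{w,c}\in SO(N)$. Index its columns by pairs $(e,j)$, where $e$ is an edge at $w$ and $j\in[n_0]$. Let $o(e,j,c)\in\mathbb R^k$ be column $(e,j)$, placed in block $w$.

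Let $H$ be a $\Delta\times\Delta$ orthogonal matrix with entries of modulus at most $\sqrt{2/\Delta}$, such as the discrete Hartley matrix. At each $v\in U$, index its columns by the edges at $v$. The ground set is $X=U\times[q]\times[\Delta]\times[n_0]$, of size $qk$, with unit feature vectors

$$
\phi(v,\ell,t,j)=\sum_{e\ni v}H_{t,e}\;o(e,j,\pi_e(\ell)).
$$

The budget is $k$ and $\lambda=1/2$. By Lemma 3.2(I), polynomial precision suffices for these vectors.

**Value 1.** Let $\ell(v)$ and $c(w)$ be a labeling that satisfies all edges. The $k$ vectors $o(e,j,c(w))$, with $e=(v,w)$, form an orthonormal basis. The $k$ vectors $\phi(v,\ell(v),t,j)$ arise from them by applying $H$ for each $(v,j)$, so they are orthonormal too. Hence $\mathrm{OPT}\ge2k/3$.

**Value at most $\delta$.** Fix $S\subseteq X$ of size $k$, independently of the random matrices. Let $Y$ have the columns $\sqrt2\phi(x)$, $x\in S$, so that $d_{\rm eff}(S)=\Phi(Y)$. Then

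$$
Y=\sum_{e,j,c}o(e,j,c)\,a(e,j,c)^\top. \tag{4}
$$

Here, for $e=(v,w)$, the deterministic vector $a(e,j,c)\in\mathbb R^S$ has entry $\sqrt2H_{t,e}$ at each $(v,\ell,t,j)\in S$ with $\pi_e(\ell)=c$, and is zero elsewhere. For a fixed $w$, these vectors have disjoint supports, because the graph is simple. Also $\sum_{e,j,c}\|a(e,j,c)\|^2=2k$. Define

$$
p_{v,j}(\ell)=\frac{|\{t:(v,\ell,t,j)\in S\}|}{\Delta},\qquad \omega(e,j,c)=\sum_{\ell:\pi_e(\ell)=c}p_{v,j}(\ell).
$$

Then $\|a(e,j,c)\|^2\le4\omega(e,j,c)\le4q$. Call the column $o(e,j,c)$ *heavy* if $\omega(e,j,c)>\epsilon^2$, and *light* otherwise. We will replace all columns in (4) by independent Gaussian vectors, at a cost of $O(\epsilon k)$ in $\mathbb E\,\Phi$.

*Step 1: most matrices have few heavy columns.* Let $c(w)$ be a label for which $O_{w,c}$ has the most heavy columns, and let $r_w$ be that number. Call $(v,j)$ *ordinary* if $\sum_\ell p_{v,j}(\ell)\le\epsilon^{-3}$. This sum has average $1$, so at most an $\epsilon^3$ fraction of the pairs are not ordinary.

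Pick $j$ uniformly. Label each $w$ by $c(w)$. For each $v$ with $(v,j)$ ordinary, choose a random label that equals $\ell$ with probability at least $\epsilon^3p_{v,j}(\ell)$. Label the other vertices arbitrarily. Since the value is at most $\epsilon^8$,

$$
\mathbb E_{e,j}\big[\omega(e,j,c(w))\,\mathbf 1\{(v,j)\text{ ordinary}\}\big]\le\epsilon^5 .
$$

By biregularity and Markov's inequality,

$$
\frac1{|R|}\sum_w\frac{r_w}N=\Pr_{e,j}\big[\omega(e,j,c(w))>\epsilon^2\big]\le2\epsilon^3 .
$$

So $r_w\le\epsilon^2N$ for all but a $2\epsilon$ fraction of the vertices $w$. Set the rows of $Y$ in the exceptional blocks to zero. This is a change of rank at most $2\epsilon k$.

Next, multiply the first column of each remaining $O_{w,c}$ by an independent random sign. The matrices become Haar on the full orthogonal group, and the change to $Y$ has rank at most $q|R|\le\epsilon k$. By Lemma 3.2(I), $\Phi$ has changed by at most $3\epsilon k$.

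*Step 2: heavy columns.* Consider one remaining matrix with $1\le r\le\epsilon^2N$ heavy columns. We generate it as follows. Take a Haar orthogonal matrix $O'$, and let $O'_{\rm h}$ be its columns in the heavy positions. Take an independent $N\times r$ matrix $G$ with $N(0,1/N)$ entries, and let $V=G(G^\top G)^{-1/2}$, a uniformly distributed orthonormal frame.

Let $Q$ be an orthogonal matrix, chosen as a measurable function of $(O'_{\rm h},V)$, that maps $O'_{\rm h}$ to $V$ and fixes every vector orthogonal to both frames. Given $(O'_{\rm h},V)$, the other columns of $QO'$ form a uniform orthonormal basis of $V^\perp$. Thus $QO'$ is Haar, and we use it as the matrix in question.

Replace its heavy columns by those of $G$ and its light columns by those of $O'$. By symmetry, the mean squared change of a heavy column is

$$
\frac1r\mathbb E\|(G^\top G)^{1/2}-I\|_F^2\le\frac1r\mathbb E\|G^\top G-I\|_F^2=\frac{r+1}N .
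$$

For a light column it is at most $\mathbb E\|Q-I\|_F^2/(N-r)\le8r/(N-r)$. Both are $O(\epsilon^2)$.

Do this independently for all remaining matrices. Because the vectors $a$ belonging to one block have disjoint supports, the change to $Y$ has expected squared Frobenius norm $O(\epsilon^2k)$. By Lemma 3.2(I), $\mathbb E\,\Phi$ changes by $O(\epsilon k)$. The heavy columns are now Gaussian and independent of the light ones.

*Step 3: light columns.* For one pair $(w,c)$ at a time, replace all the light columns by independent $N(0,I/N)$ vectors. Let $Z$ and $Z'$ be their contributions to (4) before and after the replacement. Both are independent of the rest of $Y$. Their entries have the same first and second moments, because the entries of a Haar orthogonal matrix are centered and uncorrelated, with variance $1/N$.

By Lemma 3.2(II), $\mathbb E\,\Phi$ changes by at most $\mathbb E\|Z\|_3^3+\mathbb E\|Z'\|_3^3$. The vectors $a$ involved are orthogonal and have norm at most $2\epsilon$, so

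$$
\|Z\|_3^3=\sum\|a\|^3\le2\epsilon\sum\|a\|^2 .
$$

The same bound holds for $Z'$ with an extra factor $\|G'\|^3$, where $G'$ is the matrix of new columns. As $G'$ has at most $N$ columns, $\mathbb E\|G'\|^3=O(1)$. Summing over $(w,c)$, the total change is $O(\epsilon k)$.

*Step 4: the Gaussian matrix.* The rows are now independent centered Gaussian vectors. A row in a remaining block $w$ has covariance $\frac1N\sum aa^\top$, summed over the vectors $a$ of that block. This covariance has norm at most $4q/N$, and the traces over all rows sum to at most $2k$. By Lemma 3.3, the expectation of $\Phi$ is at most $k/2+56qk\sqrt{|R|/N}$. Together with Steps 1–3,

$$
\mathbb E\,d_{\rm eff}(S)\le k/2+O(\epsilon k).
$$

*Step 5: all sets at once.* By (4) and Lemma 3.2(I), $d_{\rm eff}(S)$ is a $\sqrt{4qk}$-Lipschitz function of the original matrices $O_{w,c}$. By Fact 3.4, it exceeds its mean by $\epsilon k$ with probability at most $\exp(-c_0N\epsilon^2k/(4q))$. For large $C_0$, this is at most $8^{-qk}$. There are at most $2^{qk}$ sets $S$, and smaller sets are covered by monotonicity. So with probability at least $3/4$, $\mathrm{OPT}\le k/2+O(\epsilon k)$.

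Suppose an algorithm has a fixed ratio above $3/4$, and take $\epsilon$ small enough. In the case of value $1$, the best of a constant number of runs exceeds the last bound with probability at least $3/4$. This decides the problem of Fact 3.5 in randomized polynomial time. ∎

### C.3 Proof of Theorem 6.2(I)

Let $t=\max_x\mathcal K(x,x)/\lambda\le1/\lambda$. By submodularity, $0\le d_{\rm pse}(S)\le k\ln(1+t)$ for every base. Each exchange adds more than $\eta=\epsilon f(t)/k$, and $\ln(1+t)/f(t)\le1+\ln(1+t)$. This bounds the number of exchanges.

Let $S$ be the final base and $S^*$ an optimal base. There is a bijection $\pi:S^*\setminus S\to S\setminus S^*$ such that every $S_x=S-\pi(x)+x$ is a base (Brualdi, 1969). At termination, $d_{\rm pse}(S_x)\le d_{\rm pse}(S)+\eta$. Subtract $d_{\rm pse}(S-\pi(x))$ from both sides and use Lemma 3.1(III). Since $u\mapsto1-e^{-u}$ is increasing and $1$-Lipschitz on $[0,\infty)$, we get

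$$
\tau_x(S_x)\le\tau_{\pi(x)}(S)+\eta .
$$

By Lemma 3.1(I) and (II),

$$
\mathrm{OPT}\le d_{\rm eff}(S\cup S^*)=\sum_{x\in S\cup S^*}\tau_x(S\cup S^*)\le\sum_{x\in S}\tau_x(S)+\sum_{x\in S^*\setminus S}\tau_x(S_x)\le2d_{\rm eff}(S)+k\eta .
$$

Finally, $k\eta\le\epsilon\,\mathrm{OPT}$. For an exact local maximum, the same argument applies with $\eta=0$. ∎

### C.4 Proof of Theorem 6.2(II)

Fix a large integer $m$, and take a Label Cover instance with $\delta=m^{-3}$. Make $m$ copies of each edge and number the copies $i=1,\dots,n$, where $n=m|E|$. Degrees refer to the original graph.

*Step 1: a gap for rank.* For every vertex $v\in U\cup R$ and every label $\ell$, create a block of $\deg v$ coordinates. There are $d=2q|E|$ coordinates in all. For a copy $i$ of $e=(v,w)$ and a label $\ell$, let $z_{i,\ell}\in\mathbb Z^d$ equal $(1,i,\dots,i^{\deg v-1})$ on block $(v,\ell)$, equal $(1,i,\dots,i^{\deg w-1})$ on block $(w,\pi_e(\ell))$, and vanish elsewhere. A *selection* chooses one vector $z_{i,\ell}$ for each $i$.

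If the value is $1$, a satisfying labeling gives a selection that uses one block per vertex. Its rank is at most $2|E|=2n/m$.

Suppose the value is at most $m^{-3}$, and consider any selection. Call a block $(v,\ell)$ *crowded* if more than $\deg v$ selected vectors use it. Each vertex has fewer than $m$ crowded blocks. Give each vertex a uniformly random crowded label, if it has one. An edge with a copy whose two blocks are both crowded is then satisfied with probability at least $m^{-2}$. Hence at most $n/m$ selected vectors have both blocks crowded.

Every other selected vector uses an uncrowded block. The restrictions to that block of the selected vectors using it are independent, by the Vandermonde determinant. So this vector has coefficient zero in every linear dependence, and the selection has rank at least $n-n/m$.

*Step 2: reduction to dimension $n$.* Following Gabizon and Raz (2008), let $\Pi=(\alpha^{st})_{s\in[n],t\in[d]}$. Let $Z_0$ consist of $r$ independent columns of a selection. By the Cauchy–Binet formula, the minor of $\Pi Z_0$ on its first $r$ rows is

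$$
\sum_{J}\det\Pi_{[r],J}\,\det (Z_0)_J,
$$

summed over row sets $J=\{j_1<\dots<j_r\}$ of $Z_0$. As a polynomial in $\alpha$, $\det\Pi_{[r],J}$ has degree $\sum_ssj_s$. The sets $J$ with $\det(Z_0)_J\ne0$ are the bases of a matroid, so one of them dominates all the others coordinatewise (Gale, 1968). Its leading term cannot cancel.

The minor is therefore a nonzero integer polynomial. Its coefficients are bounded by $A=d^n(n!)^2n^{n^2}$, so it does not vanish at $\alpha=A+2$. With this $\alpha$, the vectors $\Pi z_{i,\ell}\in\mathbb Z^n$ have polynomial bit length, and every selection keeps its rank.

Let $M\ge1$ bound their entries in absolute value, and let $Z$ be the $n\times n$ matrix of a projected selection. The product of the nonzero eigenvalues of $Z^\top Z$ is a positive integer, and $\|Z\|\le nM$. So every nonzero singular value of $Z$ is at least $(nM)^{-n}$.

*Step 3: from small rank to large effective dimension.* Let $\Theta=m^3(nM)^n$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Create $2n$ states with $q$ actions each, with features in $\mathbb R^n\oplus\mathbb R^n$. All actions of state $i\le n$ have the feature $(me_i,0)$. Action $\ell$ of state $n+i$ has the feature $(\Theta\Pi z_{i,\ell},me_i)$. Take $\lambda=1$. Dividing the kernel and $\lambda$ by a common number restores $\mathcal K\le1$ without changing $d_{\rm eff}$.

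Choosing one action per state gives the feature matrix

$$
\begin{pmatrix}mI&\Theta Z\\0&mI\end{pmatrix}.
$$

By the singular value decomposition of $Z$, it is orthogonally equivalent to a direct sum of blocks $\begin{pmatrix}m&\Theta s\\0&m\end{pmatrix}$, one for each singular value $s$ of $Z$. The Gram matrix of such a block has trace $2m^2+\Theta^2s^2$ and determinant $m^4$. Its contribution to $d_{\rm eff}$ is therefore

$$
1+\frac{m^4-1}{(1+m^2)^2+\Theta^2s^2}.
$$

This equals $2f(m^2)$ if $s=0$, and is at most $1+m^{-2}$ otherwise.

Value $1$ thus gives $\mathrm{OPT}\ge2n(1-2/m)f(m^2)$. Value at most $m^{-3}$ gives $\mathrm{OPT}\le n(1+m^{-1}+m^{-2})$. The quotient tends to $1/2$ as $m\to\infty$. ∎

### C.5 Proof of Theorem 6.3

**Upper bound.** The stated $g$ is submodular by Lemma 3.1(III). It equals $\sum_j\psi(\nu_j)$, where $\psi(t)=\ln(1+Lt)/\ln(1+L)$ and $0\le\nu_j\le n/\lambda=e^L$. Since $\psi$ is concave and increasing, $\psi(t)\ge\min\{t,1\}\ge f(t)$. In the other direction,

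$$
\ln(1+L)\,\frac{\psi(t)}{f(t)}=\ln(1+Lt)+\frac{\ln(1+Lt)}t .
$$

For $t\le1$, this is at most $\ln(1+L)+L$. For $1\le t\le e^L$, it is at most $L+2\ln(1+L)$. Hence $\kappa(n,\lambda)\le2+L/\ln(1+L)$.

**Lower bound.** For large $L$, put $b=\lceil L\rceil$, $h=\lfloor L/\ln L\rfloor-2$ and $\mu=\sqrt{\ln L}$. Take the complete $b$-ary tree of depth $h$, with orthonormal vectors $e_v$ at its non-root nodes. Define

$$
z_{\rm root}=0,\qquad z_v=\sqrt L\,z_{{\rm parent}(v)}+\sqrt\mu\,e_v .
$$

Then $\|z_v\|^2\le\mu L^h\le\mu e^L/L^2$.

Since $h+b\le2L\le n$, the integer $r=\lfloor n/(h+b)\rfloor$ is at least $n/(4L)$. Represent each non-root node $v$ by $r$ points with the feature $\sqrt{\lambda/r}\,z_v$, whose squared norm is at most $4\mu/L\le1$. We identify a set of nodes with the union of their points. Its effective dimension at scale $\lambda$ is that of the vectors $z_v$ at scale $1$. A function $g$ satisfying (2) is submodular on sets of nodes, and (2) applies to every set of at most $h+b$ nodes.

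*Paths have small effective dimension.* Let $P$ be the $h$ non-root nodes on a path from the root to a leaf. Let $Z$ be the matrix of their vectors in the basis $(e_v)_{v\in P}$. The recursion says that $Z(I-\sqrt L\,J)=\sqrt\mu\,I$, where $J$ is the nilpotent shift. Since $J$ has $h-1$ singular values equal to $1$, the matrix $I-\sqrt L\,J$ has $h-1$ singular values of size at least $\sqrt L-1$. Therefore

$$
d_{\rm eff}(P)\le1+\frac{h\mu}{(\sqrt L-1)^2}=1+o(1).
$$

*Some path has large $g$.* Let $P$ be the set of non-root nodes on the path from the root to an internal node, and let $A$ be the set of children of that node. The Gram matrix of $(z_v)_{v\in A}$ is at least $\mu I$. Hence $g(P\cup A)\ge d_{\rm eff}(A)\ge bf(\mu)$. Submodularity gives

$$
g(P\cup A)\le g(P)+\sum_{v\in A}\big(g(P+v)-g(P)\big).
$$

So some child $v$ has $g(P+v)\ge(1-1/b)g(P)+f(\mu)$. Starting from $g(\emptyset)=0$ and descending $h$ times, we reach a full path $P$ with

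$$
g(P)\ge f(\mu)\sum_{j<h}(1-1/b)^j\ge f(\mu)\,h\,(1-h/b)=(1-o(1))\frac L{\ln L}.
$$

Comparing the two bounds on this path proves the theorem. ∎

### C.6 Proof of Proposition 6.4

We describe vectors at scale $1$. Their squared norms are at most $6^h$, so multiplying them by $\sqrt\lambda$ gives the required instance. Let

$$
u_j=(3/2)^j,\qquad c_j=u_j-u_{j-1},\qquad \alpha_j=4^{h-j}u_h,\qquad k=\lceil hu_h\rceil .
$$

Note that $\alpha_j\ge u_h>10$ for $j\le h$. With orthonormal vectors $e_j,e_i',e_i''$, the points are:

- $y_j=\sqrt{\alpha_j-1}\,e_j$, for $j\in[h]$;
- $x_i=e_i'+\sum_{j=1}^h\sqrt{c_j\alpha_j}\,e_j$, for $i\in[k]$;
- a multiple of $e_i''$ with effective dimension $3/u_h$, for each $i\in[k]$.

The Gram matrix of the $x_i$ is at least $I$, so $\mathrm{OPT}\ge k/2$.

Suppose the greedy algorithm has chosen $y_1,\dots,y_j$, and put $\rho_j=\sum_{l>j}c_l\alpha_l$. By Lemma 3.1(IV), the gain of each $x_i$ is

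$$
1-\frac{u_j-\sum_{l\le j}c_l/\alpha_l}{1+u_j+\rho_j}. \tag{5}
$$

For $j<h$, summing a geometric series gives $\rho_j\le\frac45u_j\alpha_{j+1}$, and hence $u_j\alpha_{j+1}>2u_j+\rho_j$. Also $\sum_{l\le j}c_l/\alpha_l\le(u_j-1)/\alpha_{j+1}$. Together these show that (5) is less than $1-1/\alpha_{j+1}$, which is the gain of $y_{j+1}$. All other points have smaller gain as well, so $y_{j+1}$ is chosen next.

For $j=h$, the gain (5) is at most $2/u_h$. The points of the third kind have gain $3/u_h$, and choosing one changes no other gain. They therefore fill the rest of the budget. The greedy value is at most $h+3k/u_h\le4k/u_h$, so the ratio is at most $8(2/3)^h\le8\lambda^{1/5}$. ∎
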